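# Deciding whether a hole persists is BQP-complete for point clouds in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyurik, Schmidhuber, King, Dunjko and Hayakawa gave a quantum algorithm that tests whether a hole of a clique complex survives in a larger complex, and proved the task $\mathsf{BQP}_1$-hard. Their hard instances are abstract graphs. We prove that the task is $\mathsf{BQP}$-complete for the unweighted Vietoris–Rips complexes, at two scales, of one point cloud on the unit sphere in $\mathbb R^3$. The dimension of the hole is part of the input, and both Laplacians have gap at least one in that dimension. The smaller complex has a single hole, for which an approximate harmonic representative is supplied. We also determine how far apart the two scales can be. For $n$ points in $\mathbb R^d$, $d\ge3$, and a scale ratio of at least $1+\tau$ with $\tau$ below an absolute constant, the problem is $\mathsf{BQP}$-complete when $\tau^{-d}\ge n^{\Omega(1)}$. It has a subexponential classical algorithm when $\tau^{-d}=n^{o(1)}$. The proof rests on a way of removing edge crossings from an independence complex at polynomial cost in the spectral gap.

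---

Topological data analysis (TDA) usually starts from a finite set of points in Euclidean space. Points at distance at most $r$ are joined, and the cliques of the resulting graph form the *Vietoris–Rips complex* at scale $r$. One then asks which holes survive as $r$ grows.

Gyurik et al. [1] turned this question into a problem with a provable quantum advantage. Their problem, Harmonic Persistence, concerns nested clique complexes $K_1\subseteq K_2$. It asks whether a state describing a hole of $K_1$ overlaps the harmonic space of $K_2$. Under a spectral gap promise they placed it in $\mathsf{BQP}$. They proved it $\mathsf{BQP}_1$-hard for weighted complexes, using gadgets from the study of clique homology [2–5]. Hayakawa [6] has since removed the weights, and Xin [7] has proved $\mathsf{BQP}_1$-hardness of estimating the fraction of holes that survive.

Two gaps separate these results from the usual setting of TDA.

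1. The hard instances are graphs with no low-dimensional geometry attached. Distances in $\mathbb R^3$ are heavily constrained, and a classical algorithm might exploit this. Hardness for structured families arising in applications is left open in [6, Sec. 1.4].
2. The larger complex is obtained by attaching gadgets. There is no length scale, so the results do not say whether long-lived holes are hard to follow.

***Contributions.*** We address both points. Theorem 1 shows that persistence is $\mathsf{BQP}$-complete, under gap and overlap promises, for a point cloud on the sphere $S^2\subset\mathbb R^3$. The hardness cannot be raised further, because it meets the algorithm of [1]. Unless $\mathsf P=\mathsf{BQP}$, the sphere cannot be replaced by a circle, where persistent homology is computable in polynomial time [8]. The same construction shows that gapped homology is $\mathsf{QMA}$-complete for point clouds on $S^2$. To our knowledge, these are the first quantum hardness results for Vietoris–Rips complexes in a fixed dimension.

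Theorem 2 gives the trade-off between the ambient dimension and the ratio of the scales. In fixed dimension $d\geq 3$, hardness holds at ratio $1+n^{-\alpha}$ for every constant $\alpha>0$. In dimension $\Theta(\log n)$, it holds at a constant ratio greater than one. Neither can be improved, to ratio $1+n^{-o(1)}$ or to dimension $o(\log n)$ respectively, unless $\mathsf{BQP}$ has subexponential classical algorithms.

| Input | Complexity of persistence | Reference |
|---|---|---|
| Weighted clique complexes | $\mathsf{BQP}_1$-hard, in $\mathsf{BQP}$ | [1] |
| Unweighted clique complexes | $\mathsf{BQP}_1$-hard, in $\mathsf{BQP}$ | [6] |
| Points on $S^1$ | Polynomial time | [8] |
| Points on $S^2$ | $\mathsf{BQP}$-complete | Theorem 1 |
| Points in $\mathbb R^d$, $d\geq 3$, $\tau^{-d}\ge n^{\Omega(1)}$ | $\mathsf{BQP}$-complete | Theorem 2 |
| Points in $\mathbb R^d$, $\tau^{-d}=n^{o(1)}$ | Subexponential time | Theorem 2 |

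*Table I. The quantum results assume gap and overlap promises. In the last two rows, the scale ratio is at least $1+\tau$ and $\tau$ is below an absolute constant.*

***Organization.*** Section I fixes notation and states two simulation lemmas. Section II defines the problem and proves the result on the sphere. Section III proves the trade-off. Sections IV and V contain a discussion and a conclusion. The appendices prove four auxiliary lemmas.

## I. Preliminaries

Homology has complex coefficients, and complexity classes consist of promise problems. For a positive semidefinite operator $A$, let $\gamma(A)$ be its least positive eigenvalue, with $\gamma(0)=\infty$.

### A. Vietoris–Rips and independence complexes

For a finite set $X\subset\mathbb R^d$, the complex $\mathrm{VR}(X,r)$ consists of the subsets of diameter at most $r$. The *independence complex* $\mathrm{Ind}(G)$ consists of the independent sets of a graph $G$. Thus $\mathrm{VR}(X,r)$ is the independence complex of the graph of pairs at distance greater than $r$.

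We write $\Delta_p^K$ for the unnormalized combinatorial Laplacian of $K$ in dimension $p$, and $\mathcal H_p(K)=\ker\Delta_p^K\cong H_p(K)$ for the harmonic space. A hole of $K_1$ *persists* to $K_2\supseteq K_1$ if its class in $H_p(K_2)$ is nonzero. Equivalently, its harmonic representative has a nonzero projection onto $\mathcal H_p(K_2)$.

### B. Convex families

Our reduction passes through relative complexes, which we describe by clauses. A family $F$ of subsets of a finite ordered set $V$ is *convex* if $S\subseteq S'\subseteq S''$ and $S,S''\in F$ imply $S'\in F$. For $C\subseteq V$, define two clauses on a set $S$:
$$
\mathrm{NAND}(C):\ C\not\subseteq S,\qquad \mathrm{OR}(C):\ C\cap S\neq\emptyset .
$$
Every list of clauses defines a convex family. Conversely, a convex family is the intersection of its downward and upward closures, so it is defined by clauses. An independence complex is defined by NAND clauses of size two.

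Give the vertices weights $w_v>0$. Let $c_v^\dagger$ be the fermionic creation operators on the space with orthonormal basis $|S\rangle$, $S\subseteq V$. Let $P_F$ project onto the span of the sets in $F$. On this span, define
$$
Q=P_F\Big(\sum_v w_vc_v^\dagger\Big)P_F,\qquad D=Q+Q^\dagger,\qquad \Delta=D^2 .
$$
Convexity gives $Q^2=0$. Hence $\Delta$ preserves *level* $k$, the span of the sets of size $k$. The anticommutation relations give $\|D\|\le(\sum_vw_v^2)^{1/2}$.

If $F$ is a simplicial complex, then $Q^\dagger$ is the weighted boundary operator of [1]. For $p\ge1$, the restriction of $\Delta$ to level $p+1$ is $\Delta_p^F$. The whole kernel of $\Delta$ is isomorphic to the reduced homology of $F$.

### C. Two simulation lemmas

Partition the vertices into *heavy* and *light* ones, and split $Q=Q_0+Q_1$ and $D=D_0+D_1$ accordingly. Let $P$ project onto $\ker D_0$. On the range of $P$, define $Q_{\rm eff}=PQ_1P$ and $\Delta_{\rm eff}=(PD_1P)^2$.

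We call the partition *$\Lambda$-rigid* if two conditions hold:

- $\gamma(D_0^2)\ge\Lambda^2$;
- the range of $P$ lies in the span of the sets with one fixed number of heavy vertices.

**Lemma 1.** For a $\Lambda$-rigid partition, $\Delta$ and $\Delta_{\rm eff}$ have kernels of the same dimension at every level.

Suppose also that $\gamma(\Delta_{\rm eff})\ge g^2$ at level $k$, where $0<g\le1$. Let $B\ge1$ satisfy $B^2\ge\sum_{v\text{ light}}w_v^2$, let $0<\varepsilon\le1/5$, and assume $\Lambda\ge2B^2/(\varepsilon g)$. Then at level $k$ we have $\gamma(\Delta)\ge g^2/4$, and the two kernel projectors differ by at most $\varepsilon$ in operator norm.

The next lemma removes weights. It is a case of Hayakawa's simulation theorem [6, Theorem 3.4], which follows a suggestion in [3]. Suppose that all $w_v^2$ are positive integers. The *replication* of a weighted graph $G$ is an unweighted graph with a cluster of $w_v^2$ vertices for each $v$. Two of its vertices are adjacent exactly when their clusters come from adjacent vertices of $G$.

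**Lemma 2** ([6]). Let $\widehat G$ be the replication of $G$. The Laplacian of $\mathrm{Ind}(\widehat G)$ is the direct sum of a copy of the weighted Laplacian of $\mathrm{Ind}(G)$ and an operator whose eigenvalues are at least $1$. In the copy, $|S\rangle$ becomes the uniform superposition of the simplices that take one vertex from the cluster of each $v\in S$.

Both lemmas are proved in Appendix B.

## II. Quantum complexity of persistence on the sphere

### A. Problem definitions

**$\delta$-Rips Persistence**

**Input:**

1. A set $X\subset\mathbb Q^d$ of $n$ points, and scales $0<r_1<r_2$ with rational squares. Put $K_i=\mathrm{VR}(X,r_i)$, with all weights equal to one.
2. An integer $p\ge1$, and disjoint nonempty sets $A_0,\dots,A_p\subseteq X$ such that every $[a_0,\dots,a_p]$ with $a_i\in A_i$ is a simplex of $K_1$. Let $|\sigma\rangle$ be the uniform superposition of these oriented simplices.

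**Promises:**

1. $\gamma(\Delta_p^{K_i})\ge1$ for $i=1,2$.
2. The reduced homology of $K_1$ is one-dimensional and lies in dimension $p$. Moreover, $\|\mathrm{proj}_{\mathcal H_p(K_1)}|\sigma\rangle\|\ge\delta$.
3. Either (a) the hole of $K_1$ persists to $K_2$ and $\|\mathrm{proj}_{\mathcal H_p(K_2)}|\sigma\rangle\|\ge\delta$, or (b) $H_p(K_2)=0$.

**Output:** $1$ if the hole of $K_1$ persists to $K_2$, and $0$ otherwise.

Every instance is also an instance of $\delta$-Harmonic Persistence as defined in [1], with the same answer.

**Theorem 1.** There is a constant $c>0$ such that, for $1/\mathrm{poly}(n)\le\delta\le1-n^{-c}$, the problem $\delta$-Rips Persistence is $\mathsf{BQP}$-complete. This holds even when $X$ lies on the unit sphere in $\mathbb R^3$ and its coordinates have $O(\log n)$ bits.

The construction also classifies the problem of detecting a hole when no state is supplied.

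**Corollary 1.** Given a finite set $X$ of rational points on $S^2$, a scale $r$ with rational square, and an integer $p$, let $K=\mathrm{VR}(X,r)$. It is $\mathsf{QMA}$-complete to distinguish $H_p(K)\ne0$ from $\Delta_p^K\succeq I$.

### B. Proof of Theorem 1

**Proposition 1.** Let $L\in\mathsf{BQP}$. From an input $x$ and $\varepsilon\in(0,1/2)$, one can compute $X\subset S^2$, $r_1$, $r_2$, $p$ and $A_0,\dots,A_p$ in time $\mathrm{poly}(|x|,1/\varepsilon)$, with the following properties.

1. Both Laplacians $\Delta_p^{K_i}$ have gap at least $1$.
2. The reduced homology of $K_1$ is spanned by one unit vector $|h\rangle\in\mathcal H_p(K_1)$, and $\||h\rangle-|\sigma\rangle\|\le\varepsilon$.
3. If $x\in L_{\rm yes}$, then $\dim H_p(K_2)=1$. The projections of $|h\rangle$ and $|\sigma\rangle$ onto $\mathcal H_p(K_2)$ have norm at least $1-\varepsilon$.
4. If $x\in L_{\rm no}$, then $H_p(K_2)=0$.

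We first encode the computation by local clauses. We then rewrite the clauses as the edges of a plane bipartite graph. Finally, we put the two color classes on opposite sides of the sphere, so that neighbors in the plane become almost antipodal.

#### 1. From circuits to product constraints

A *verifier* is a circuit $U$ of NOT, CNOT, Toffoli and Hadamard gates, with a witness register, ancillas and a designated flag qubit. Its *rejection map* is
$$
M|\xi\rangle=|1\rangle\langle1|_{\rm flag}\,U\big(|\xi\rangle\otimes|0\cdots0\rangle\big).
$$

**Lemma 3.** Let $L\in\mathsf{BQP}$ and $\kappa=2^{-s}\le1/4$, with $s$ an integer. From $x$, one can construct in time $\mathrm{poly}(|x|,s)$ a verifier for which every nonzero singular value of $M$ is at least $\kappa/8$. If $x\in L_{\rm no}$, then $\ker M=0$. If $x\in L_{\rm yes}$, then $\ker M$ is a line at distance at most $\kappa$ from $|0\cdots0\rangle$.

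A *lattice instance* has $N$ qubits at integer points of $[0,N]^2$, with $O(1)$ qubits per point. Each qubit $q$ carries a positive integer $\mu_q$. The Hamiltonian is $H=\sum_j|\phi_j\rangle\langle\phi_j|$, and each qubit occurs in $O(1)$ terms. Each *constraint* $|\phi_j\rangle$ is a unit product vector on at most six qubits at mutual distance $O(1)$. Its factor on qubit $q$ is proportional to one of
$$
|0\rangle,\qquad|1\rangle,\qquad|0\rangle+\mu_q|1\rangle,\qquad|0\rangle-\mu_q|1\rangle .
$$
We call these the types $0,1,+,-$. All implied constants are absolute.

**Lemma 4.** From a verifier of size $m$ and $\varepsilon\in(0,1]$, one can construct in time $\mathrm{poly}(m,1/\varepsilon)$ a lattice instance with $\mu_q\le\mathrm{poly}(m)/\varepsilon$ and $\dim\ker H=\dim\ker M$. For each unit vector $|\xi\rangle\in\ker M$, the vector $|\xi\rangle|0\cdots0\rangle$ is within $\varepsilon$ of $\ker H$. If the nonzero singular values of $M$ are at least $g_0\in(0,1]$, then $\gamma(H)\ge(g_0\varepsilon)^2/\mathrm{poly}(m)$.

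These two lemmas are proved in Appendix A.

#### 2. From product constraints to clauses

For each qubit $q$, take four consecutive vertices $V_q=\{1,2,3,4\}$ with weights $(\mu_q\Lambda,\Lambda,\Lambda,\Lambda)$. For each constraint, take one vertex of weight $1$. The constraint vertices come first in the order. Writing $12$ for $\{1,2\}$, and so on, put
$$
F_*=\{12,34\},\qquad F_0=\{12\},\qquad F_1=\{34\},
$$
$$
F_+=\{2,3,12,23,34\},\qquad F_-=\{2,4,12,24,34\}.
$$
A set $S$ belongs to the family $F$ if, for every qubit $q$, one of the following holds:

- $S$ contains no constraint acting on $q$, and $S\cap V_q\in F_*$;
- $S$ contains exactly one constraint acting on $q$, that constraint has type $t$ on $q$, and $S\cap V_q\in F_t$.

The condition for $q$ involves $O(1)$ nearby vertices. The subsets of these vertices that it allows all have size two or three, so they form a convex family. Hence $F$ is defined by $O(1)$ nonempty local clauses per qubit.

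We identify the states $|12\rangle$ and $|34\rangle$ with the qubit states $|0\rangle$ and $|1\rangle$.

**Lemma 5.** Declare the qubit vertices heavy. This partition is $\Lambda$-rigid. At level $2N$, the range of $P$ is $(\mathbb C^2)^{\otimes N}$, and $2^{-6}H\preceq\Delta_{\rm eff}\preceq H$ there.

*Proof.* Fix the set of constraint vertices in $S$. The remaining choices form a product of the small families above, and $D_0^2$ is the sum of their Laplacians. On $F_*$, $F_0$ and $F_1$, the differential is zero. On the other two families, with $\mu=\mu_q$, it is
$$
\begin{aligned}
F_+:\quad&|2\rangle\mapsto\Lambda(\mu|12\rangle-|23\rangle),&&|3\rangle\mapsto\Lambda(|23\rangle-|34\rangle),\\
F_-:\quad&|2\rangle\mapsto\Lambda(\mu|12\rangle-|24\rangle),&&|4\rangle\mapsto\Lambda(|24\rangle+|34\rangle).
\end{aligned}
$$
The coordinates $12$ and $34$ show that each of these maps has both singular values at least $\Lambda$. The harmonic spaces are therefore spanned by
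$$
|12\rangle+\mu|23\rangle+\mu|34\rangle\qquad\text{and}\qquad|12\rangle+\mu|24\rangle-\mu|34\rangle. \tag{1}
$$
Every local harmonic vector has two vertices. This proves rigidity, with $2N$ heavy vertices.

The range of $P$ has nothing below level $2N$. At level $2N$ it involves no constraint vertex, so it is the qubit space. Hence $\Delta_{\rm eff}=Q_{\rm eff}^\dagger Q_{\rm eff}$ at that level.

The part of $Q_{\rm eff}$ that adds constraint $j$ projects each qubit of $j$ onto the harmonic vector of its type. By (1), the component of this unit harmonic vector in $\mathrm{span}\{|12\rangle,|34\rangle\}$ is proportional to the corresponding factor of $|\phi_j\rangle$. Its squared norm is $1$ or $(1+\mu^2)/(1+2\mu^2)\ge1/2$. Different constraints give orthogonal images. Therefore $\Delta_{\rm eff}=\sum_j\alpha_j|\phi_j\rangle\langle\phi_j|$ with $2^{-6}\le\alpha_j\le1$. ∎

#### 3. From clauses to a plane graph

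We rewrite clauses by three moves. Each introduces a new vertex $z$.

- **(M1)** Replace $\mathrm{OR}(C)$ by the clauses $\mathrm{NAND}(v,z)$ for $v\in C$.
- **(M2)** Replace $\mathrm{NAND}(C)$ by the clauses $\mathrm{OR}(v,z)$ for $v\in C$.
- **(M3)** Replace $\mathrm{OR}(v_1,v_3)$ and $\mathrm{OR}(v_2,v_4)$ by the four clauses $\mathrm{NAND}(z,v_i,v_{i+1})$, with indices modulo $4$.

The last move removes a crossing. It comes from the distributive law
$$
(v_1\vee v_3)\wedge(v_2\vee v_4)=v_1v_2\vee v_2v_3\vee v_3v_4\vee v_4v_1, \tag{2}
$$
which trades the diagonals of a square for its sides.

A *round* consists of moves on disjoint sets of clauses. The new vertices are distinct, have a common weight $\Lambda$, and come last in the order.

**Lemma 6.** Declare the new vertices of a round heavy. This partition is $\Lambda$-rigid. Let $Z$ be the set of vertices introduced by (M2). Then $|S\rangle\mapsto|S\cup Z\rangle$ identifies the old space with the range of $P$, and the old differential with $Q_{\rm eff}$.

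*Proof.* Fix a set $S$ of old vertices that satisfies the untouched clauses. The new clauses constrain each new vertex $z$ separately.

If $S$ satisfies the clauses that the move replaced, then $z$ is forced. It must be present in (M2), and it must be absent in (M1) and, by (2), in (M3). Otherwise $z$ is free.

If exactly $f$ new vertices are free, the extensions of $S$ form a full Boolean cube, on which $D_0^2=f\Lambda^2$. So $\ker D_0$ is spanned by the vectors $|S\cup Z\rangle$ with $S$ in the old family. Since $Z$ comes last in the order, adding an old vertex has the same coefficient as before. ∎

Each round raises the weights to a fixed power, so we can afford only a constant number of rounds. The locality of a lattice instance makes this enough.

**Lemma 7.** There is a rational constant $\eta\in(0,1/10]$ with the following property. Given a lattice instance and $g,\varepsilon\in(0,1]$, one can construct the following in time $\mathrm{poly}(N,\max_q\mu_q,1/g,1/\varepsilon)$:

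- graphs $G_2\subseteq G_1$ on one vertex set, with polynomially bounded integer weights;
- an independent set $S_*$ of $G_1$, of size $k\ge2$;
- a proper red–blue coloring of $G_1$;
- positions $x_v\in\mathbb Q^2$ with bounded denominators and $|x_v|=O(N)$.

They have three properties.

(i) A red and a blue vertex are at distance at most $1$ if they are adjacent in $G_2$. They are at distance $1+\eta$ if they are adjacent only in $G_1$, and at least $1+3\eta$ otherwise.

(ii) The Laplacian of $\mathrm{Ind}(G_1)$ has a one-dimensional kernel, which lies at level $k$. The level-$k$ kernel for $\mathrm{Ind}(G_2)$ has dimension $\dim\ker H$.

(iii) Suppose $\gamma(H)\ge g^2$. Then both Laplacians have gap at least $1$ at level $k$. Their kernel projectors at that level are within $\varepsilon$ of $|S_*\rangle\langle S_*|$ and $\iota\Pi_H\iota^\dagger$, respectively. Here $\Pi_H$ projects onto $\ker H$, and $\iota$ is an isometry with $\iota|0\cdots0\rangle=|S_*\rangle$.

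*Proof.* Let $S_0$ consist of the vertices $1,2$ of all qubits, and let $W$ consist of all other vertices of $F$. Adding the *extra clauses* $\mathrm{NAND}(v)$, $v\in W$, reduces $F$ to the family $\{S_0\}$. We turn this family into $\mathrm{Ind}(G_1)$, and $F$ itself into $\mathrm{Ind}(G_2)$. Steps 1–3 apply the same moves to both and leave the extra clauses untouched.

Call a straight-line drawing *tame* if its vertices are distinct points of $C^{-1}\mathbb Z^2$ and its edges have length at most $C$, for an absolute integer constant $C$. Up to translation, such drawings have only finitely many local configurations. Hence nonzero distances and angles between their vertices, edges and crossings are bounded below. All crossings lie on a fixed finer lattice.

*Step 1: a drawing.* Apply (M1) or (M2) to every clause of $F$. All these clauses now have size two, and we view them as edges. Assign each vertex to a unit square next to its qubit or constraint. Each square receives $O(1)$ vertices, and edges join squares at distance $O(1)$.

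Place the vertices one at a time at unused points of $C^{-1}\mathbb Z^2$ in their squares. Avoid every line through two nearby points that are already vertices or crossings. There are $O(1)$ such lines, each containing $O(C)$ of the $C^2$ lattice points of the square, so a large constant $C$ suffices. We obtain a tame drawing in which no vertex lies inside an edge and no three edges share an interior point.

*Step 2: removing crossings.* Applied to an edge, (M1) or (M2) gives a path of two edges of the other kind. In $O(1)$ rounds, we can therefore replace every edge by a sufficiently long path of OR edges.

Each original edge has $O(1)$ crossings. Place the inner vertices along it, on a fixed finer lattice, so that each crossing is formed by two short edges $v_1v_3$ and $v_2v_4$. Make them so short that the quadrilaterals $v_1v_2v_3v_4$ are disjoint and meet the rest of the drawing only at their corners.

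Apply (M3) at all crossings in one round, putting each $z$ at its crossing point. Next apply (M2) to each clause $\mathrm{NAND}(z,v_i,v_{i+1})$, putting the new vertex at the centroid of that triangle. The drawing now has no crossings, and all its edges are OR clauses. Apply (M1) at the midpoint of every edge. The result is a tame plane graph $G$ of NAND clauses.

*Step 3: almost equal edge lengths.* At each $v\in W$, reserve a short segment that ends at $v$ and overlaps no edge. Choose its direction from a fixed finite set of rational unit vectors. Give these segments a small constant length, so that each stays a constant distance from all edges and reserved segments not incident to its vertex $v$.

From now on, a *segment* is an edge of $G$ or a reserved segment. Let $\alpha\in(0,\pi]$ be an absolute lower bound on the angle between segments with a common endpoint. Fix a rational $\eta>0$ with $10\eta\le\sin^2(\alpha/2)$. Enlarge the drawing by a constant integer factor, so that all segments have length at least $6/\eta$ and disjoint segments are at distance at least $2$.

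Divide each edge of $G$ into $\ell$ equal pieces, where $\ell$ is the least integer congruent to $4$ modulo $6$ that is at least the length of the edge. The pieces have lengths in $[1-\eta,1]$.

The moves can realize this subdivision. Indeed, (M2) followed by (M1) turns one NAND edge into a path of four. Repeating this on one edge of the path gives any length congruent to $1$ modulo $3$. Since $\ell=O(1)$, this takes $O(1)$ rounds.

Color the vertices of $G$ red and alternate colors along the paths. This is consistent because $\ell$ is even.

*Step 4: the two graphs.* For the first family, (M2) turns the extra clause $\mathrm{NAND}(v)$ into $\mathrm{OR}(v,y_v)$. Then (M1) turns this clause into two edges $va_v$ and $a_vy_v$. This gives $G_1$.

For the second family, add $y_v$ with the clause $\mathrm{OR}(y_v)$, which only shifts the levels. Then (M1) gives the edge $a_vy_v$. This gives $G_2$, which lacks exactly the edges $va_v$.

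Put $a_v$ and $y_v$ on the reserved segment, at distances $1+\eta$ and $2+\eta$ from $v$. Color $a_v$ blue and $y_v$ red.

*Proof of (i).* Only nonadjacent red–blue pairs remain to be checked. On a common segment, they are at distance at least $3(1-\eta)$. On disjoint segments, they are at distance at least $2$.

In the remaining case, they are the $i$th and $j$th vertices along two segments leaving a common red endpoint. Their colors differ, so we may assume $i>j\ge1$. Their distances $s,t$ from that endpoint satisfy $|s-i|\le\eta i$ and $|t-j|\le\eta j$. Hence $s-t\ge1-2\eta i$, and $(s-t)^2\ge2(s-t)-1\ge1-4\eta i$. Their squared distance is at least
$$
(s-t)^2+4st\sin^2(\alpha/2)\ \ge\ 1-4\eta i+32\eta i\ \ge\ (1+3\eta)^2 .
$$

*Proof of (ii) and (iii).* Let $Z$ contain all vertices introduced by (M2), including the $y_v$, and put $S_*=S_0\cup Z$. Let $\iota$ encode the qubits as in Lemma 5 and then adjoin $Z$. Statement (ii) follows from Lemmas 5 and 6 and the first part of Lemma 1. It holds for any choice of the parameters $\Lambda$.

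For (iii), apply the second part of Lemma 1, first to Lemma 5 and then to each round. Use an error equal to a small constant multiple of $\varepsilon$, and in each round choose the same integer $\Lambda$ for both families. There are $O(1)$ applications. Each loses a constant factor in the gap, and each needs a value of $\Lambda$ polynomial in $N$, $1/g$, $1/\varepsilon$ and the earlier weights. So the final weights are polynomially bounded, the errors sum to at most $\varepsilon$, and both gaps are $\Omega(g^2)$.

Finally, multiply all weights by a suitable integer of order $1/g$. This raises the gaps to at least $1$ and leaves the kernels unchanged. ∎

#### 4. From the plane graph to a point cloud

**Lemma 8.** Take the output of Lemma 7 and let $0<\theta\le1/2$. Let $f$ map the vertices to unit vectors in $\mathbb R^d$ with pairwise nonnegative inner products. Suppose that, for all $u,v$,
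$$
\Big(1-\frac\eta{10}\Big)\min\Big\{|x_u-x_v|,\frac32\Big\}\ \le\ \frac{|f(u)-f(v)|}\theta\ \le\ |x_u-x_v| . \tag{3}
$$
Form $X$ from distinct points, taking $w_v^2$ of them within $\eta\theta^2/20$ of $f(v)$ for red $v$, and of $-f(v)$ for blue $v$. Put
$$
r_1^2=4-\theta^2(1+2\eta)^2,\qquad r_2^2=4-\theta^2(1+\eta/2)^2 .
$$
Then $\mathrm{VR}(X,r_i)$ is the independence complex of the replication of $G_i$. Moreover, $r_2/r_1\ge1+\eta\theta^2/3$.

*Proof.* Points of the same color are at distance at most $\sqrt2+\eta\theta^2/10<r_1$. For $u$ red and $v$ blue, let $\rho=|f(u)-f(v)|/\theta$. The centers of their clusters have squared distance
$$
|f(u)+f(v)|^2=4-\theta^2\rho^2 .
$$
In the three cases of Lemma 7(i), condition (3) gives, respectively,
$$
\rho\le1,\qquad 1+0.8\eta\le\rho\le1+\eta,\qquad\rho\ge1+2.8\eta .
$$
So the centers are farther apart than $r_i$ exactly when $uv$ is an edge of $G_i$.

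In every case, their squared distance differs from $r_i^2$ by at least $\eta\theta^2/2$. Moving both points by at most $\eta\theta^2/20$ changes it by at most $9\eta\theta^2/20$, so the same conclusion holds throughout the clusters.

Finally, $r_2^2-r_1^2\ge3\eta\theta^2$ and $r_1(r_1+r_2)\le8$, which gives the ratio. ∎

*Proof of Proposition 1.* Put $\varepsilon'=\varepsilon/5$. Apply Lemma 3 with $\varepsilon'/2<\kappa\le\varepsilon'$, and Lemma 4 with error $\varepsilon'$. Then apply Lemma 7 with error $\varepsilon'$ and the gap bound from Lemma 4.

Let $R=O(N)$ be an integer that bounds both the number of vertices and all $|x_v|$. Put $\theta=\eta/R$ and use the inverse stereographic projection
$$
f(x)=\frac{(\theta x,\ 1-\theta^2|x|^2/4)}{1+\theta^2|x|^2/4}\in S^2 .
$$
It satisfies
$$
|f(x)-f(y)|=\frac{\theta|x-y|}{\sqrt{(1+\theta^2|x|^2/4)(1+\theta^2|y|^2/4)}} .
$$
Since $\theta^2|x_v|^2/4\le\eta/10$, the vectors $f(x_v)$ satisfy (3). They are within $2\eta$ of each other, so their inner products are positive.

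To form the cluster of $v$, apply $\pm f$ to $w_v^2$ distinct rational points close to $x_v$. The resulting points are rational and lie exactly on $S^2$. Since $n=\sum_v w_v^2\geq N$, coordinates of $O(\log n)$ bits suffice.

Put $p=k-1$, and let $A_0,\dots,A_p$ be the clusters of the vertices of $S_*$, in order. By Lemmas 8 and 2, statements (ii) and (iii) of Lemma 7 pass to $K_1$ and $K_2$, with $|\sigma\rangle$ in place of $|S_*\rangle$. This gives items 1 and 4. It also gives item 2, with $\||h\rangle-|\sigma\rangle\|\le2\varepsilon'$ for a suitable phase of $|h\rangle$.

If $x\in L_{\rm yes}$, then $\ker H$ is a line within $2\varepsilon'$ of $|0\cdots0\rangle$. Hence the line $\mathcal H_p(K_2)$ is within $3\varepsilon'$ of $|\sigma\rangle$ and within $5\varepsilon'$ of $|h\rangle$. This gives item 3. ∎

**Proposition 2** ([1, Theorem 1]). For $\delta\ge1/\mathrm{poly}(n)$, the problem $\delta$-Rips Persistence is in $\mathsf{BQP}$.

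*Proof.* The graph of $K_2$ is computable from $X$. The state $|\sigma\rangle$ is a product of uniform superpositions, so it can be prepared efficiently. The algorithm of [1] runs phase estimation for $\Delta_p^{K_2}$ on this state. Given the gap, polynomially many repetitions distinguish overlap at least $\delta$ with the kernel from overlap zero. ∎

*Proof of Theorem 1.* Containment is Proposition 2. For hardness, let $m\ge3$ be the size of a bounded-error circuit for $x$, and apply Proposition 1 with $\varepsilon=1/m$. The construction depends on $L$ only through this circuit, so $n\le m^{C}$ for an absolute constant $C$. The overlaps are therefore at least $1-1/m\ge1-n^{-1/C}$. In the YES case the hole persists, because the projection of $|h\rangle$ is nonzero. Take $c=1/C$. ∎

*Proof of Corollary 1.* Gapped homology of clique complexes is in $\mathsf{QMA}$ [2, 3]. Grewal and Rudolph [9, Theorem 1.1] proved that every $\mathsf{QMA}$ problem has a verifier with perfect completeness over NOT, CNOT, Toffoli and the tensor square of the Hadamard gate. Let its flag indicate rejection. Then $\ker M\ne0$ on YES inputs, and all singular values of $M$ are at least $1/\mathrm{poly}(|x|)$ on NO inputs.

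Apply Lemmas 4 and 7, using the gap bound for NO inputs, and embed in $S^2$ as above. Output $(X,r_2,p)$. The equality $\dim H_p(K_2)=\dim\ker M$ needs no gap hypothesis. On NO inputs, Lemmas 7(iii) and 2 give $\Delta_p^{K_2}\succeq I$. ∎

## III. Ambient dimension and the lifetime of a hole

The two scales in Theorem 1 are close together. In this section we show that low dimension forces this, and that additional dimensions allow them to separate.

### A. Problem definitions

Let $d=d(n)$ be an integer with $3\le d\le n$, computable in time $\mathrm{poly}(n)$, and let $\tau=\tau(n)>0$. We write **$(d,\tau)$-Persistence** for $\tfrac12$-Rips Persistence restricted to $n$ points in $\mathbb R^{d}$ and scales with $r_2\ge(1+\tau)r_1$.

**Theorem 2.** There is a constant $\tau_0>0$ such that the following hold whenever $\tau\le\tau_0$.

(a) If $\tau^{-d}\ge n^\alpha$ for a constant $\alpha>0$ and all large $n$, then $(d,\tau)$-Persistence is $\mathsf{BQP}$-complete.

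(b) $(d,\tau)$-Persistence has a deterministic classical algorithm whose running time is $n^{O(\tau^{-2d})}$ times a polynomial in the input length. This is subexponential if $\tau^{-d}=n^{o(1)}$.

The transition thus occurs where $d\log(1/\tau)$ is of order $\log n$.

### B. Proof of Theorem 2

**Proposition 3.** There is a constant $c_1>0$ with the following property. Let $R$ be as in the proof of Proposition 1. For every $d\ge3$, the two complexes of that proposition can be realized by a rational point cloud in $\mathbb R^d$ with
$$
r_2/r_1\ge1+c_1R^{-64/d}.
$$
The construction takes time polynomial in $n$ and $d$.

*Proof.* For $d=3,4$, the spherical embedding already gives a ratio of at least $1+\eta^3/(3R^2)$. For $d\ge5$, we fold the planar drawing using a derandomized form of random Fourier features [10].

Put $m=\lfloor(d-1)/4\rfloor\ge d/8$. Choose a rational $\omega$ between one half and one times $\min\{\eta,51^{-2}\}R^{-4/m}$. For frequencies $\omega_1,\dots,\omega_m\in[\omega,2\omega]$ and $x=(x^{(1)},x^{(2)})$, define
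$$
f(x)=\frac1{\sqrt2}\Big(1,\ \frac1{\sqrt{2m}}\big(e^{i\omega_jx^{(1)}},e^{i\omega_jx^{(2)}}\big)_{j=1}^m\Big)\in\mathbb R^{4m+1}\subseteq\mathbb R^d .
$$
These are unit vectors with nonnegative inner products. They satisfy
$$
|f(x)-f(y)|^2=\Phi(x^{(1)}-y^{(1)})+\Phi(x^{(2)}-y^{(2)}),\qquad\Phi(s)=\frac1m\sum_j\sin^2\frac{\omega_js}2 .
$$
Set $\theta^2=\frac1{4m}\sum_j\omega_j^2\in[\omega^2/4,\omega^2]$. We have $\Phi(s)\le\theta^2s^2$ for all $s$, and $\Phi(s)\ge(1-\eta/10)^2\theta^2s^2$ for $|s|\le2$. Also, $\Phi$ is even and increases on $[0,1/\omega]$.

Let $\mathcal D$ be the set of absolute coordinate differences in the drawing that exceed $1/\omega$. It has at most $R^2$ elements, each at most $2R$. To obtain (3), it suffices to arrange
$$
\Phi(s)\ge\tfrac94\omega^2\qquad\text{for all }s\in\mathcal D. \tag{4}
$$

We choose frequencies from the grid $\omega(1+t/(2R))$, $t=0,\dots,2R-1$. For each grid frequency $\nu$ and each $s\in\mathcal D$, compute $|\sin(\nu s/2)|$ to within $\omega/4$. Call $\nu$ *bad for $s$* if the computed value is below $11\omega/4$. The true value is then below $3\omega$ for bad frequencies, and at least $5\omega/2$ for the others.

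Fix $s\in\mathcal D$. The phases $\nu s/2$ have spacing $\beta\le\omega/2$ and lie in an interval of length $\lambda=2R\beta\ge1/2$. Bad phases lie in intervals of length $3\pi\omega$ centered at multiples of $\pi$. At most $\lambda/\pi+2\le5\lambda$ of these intervals are met, and each contains at most $10\omega/\beta$ phases. So at most a fraction $50\omega$ of the grid is bad for $s$.

Choose the frequencies one at a time, allowing repetitions. Let $b(s)$ count the bad choices for $s$ made so far. A uniformly random next choice increases $\sum_{s\in\mathcal D}\omega^{-b(s)}$ by a factor of at most $51$ in expectation. We take the choice that minimizes this sum. After $m$ steps,
$$
\omega^{-b(s)}\le51^mR^2\le\omega^{-m/2}.
$$
Hence $b(s)\le m/2$ and $\Phi(s)\ge25\omega^2/8$, which proves (4).

Lemma 8 now applies, and its tolerance allows rational cluster points. The scale ratio is at least $1+\eta\omega^2/12\ge1+c_1R^{-64/d}$. ∎

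The matching upper bound uses the standard device of moving points to a net, as in [11].

**Proposition 4.** Let $X\subset\mathbb R^d$ be finite, let $0<\tau\le1/9$, and let $r_2\ge(1+\tau)r_1$. Then the map $H_p(\mathrm{VR}(X,r_1))\to H_p(\mathrm{VR}(X,r_2))$ is zero for all $p\ge\tau^{-2d}$.

*Proof.* Take a maximal subset $Y\subseteq X$ whose pairwise distances exceed $\tau r_1/2$. There is a map $\pi:X\to Y$ that moves each point by at most $\tau r_1/2$.

For each simplex $S$ at scale $r_1$, the set $S\cup\pi(S)$ has diameter at most $(1+\tau)r_1$. So $\pi$ is a simplicial map into $\mathrm{VR}(X,r_2)$ that is contiguous to the inclusion. The two maps agree on homology.

The set $\pi(S)$ has diameter at most $2r_1$. By a volume bound, it has at most $(1+8/\tau)^d\le\tau^{-2d}$ points. Hence $\pi$ sends every $p$-simplex with $p\ge\tau^{-2d}$ to the zero chain. ∎

*Proof of Theorem 2.* Put $\tau_0=\min\{c_1^2,1/9\}$.

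For (a), take $\varepsilon=1/4$ in Proposition 1. Before replication, multiply all weights by a polynomially bounded integer, so that $n=\sum_vw_v^2$ is large and $n^\alpha\ge R^{128}$. This keeps the kernels and can only increase the weighted gaps. Now
$$
\tau\le\sqrt{\tau_0}\,\sqrt\tau\le c_1n^{-\alpha/(2d)}\le c_1R^{-64/d}.
$$
Proposition 3, in dimension $d(n)$, therefore gives the required instance. Containment is Proposition 2.

For (b), answer $0$ if $p\ge\tau^{-2d}$, by Proposition 4. Otherwise, list the $n^{O(p)}$ simplices of dimension at most $p+1$ and compute the induced map by rational linear algebra. The algorithm need not know $\tau$. It can instead use a rational lower bound on $\min\{r_2/r_1-1,1/9\}$ that is accurate to a factor $1+1/d$. ∎

## IV. Discussion

### A. On the definition of the problem

Gyurik et al. point out that harmonic overlap and topological persistence can give different answers [1]. On our instances they agree. Exactly one bar of the reduced barcode is alive at scale $r_1$, and the hard question is whether it is still alive at $r_2$.

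In two respects our instances are weaker than the abstract ones in [1, 6]. First, the subset state $|\sigma\rangle$ only approximates the harmonic representative. The formal problem in [1] allows this, and Proposition 1 gives the same conclusion for the exact representative $|h\rangle$. Second, our exponent $c$ is very small, whereas [6] reaches every exponent below $1/3$.

### B. Noise and random samples

The construction does not rely on exact coordinates or exact multiplicities. Lemma 8 tolerates inverse-polynomial displacements of all points. The points can also be drawn at random.

**Corollary 2.** The reduction in Proposition 1 can instead output a polynomial sample size and a mixture of uniform distributions on disjoint caps of $S^2$. With probability at least $1-\varepsilon$, an independent sample of that size satisfies items 1–4. The sets $A_i$ consist of the sample points in $p+1$ designated caps.

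*Proof.* Run the construction with error $\varepsilon'$, a small constant multiple of $\varepsilon$. Replace the cluster of $v$ by a cap of mass $w_v^2/n$, within the tolerance of Lemma 8.

Take a sufficiently large polynomial sample size $n'\ge4n$. By Chernoff's bound, with probability at least $1-\varepsilon$, every cap $v$ receives $(n'/n)(w'_v)^2$ points, where $|w'_v-w_v|\le\varepsilon'w_v/\sqrt n$.

Replacing $w$ by $w'$ changes $D$ by at most $\varepsilon'$ in norm, and it changes no Betti number. At level $k$, the nonzero singular values of $D$ therefore remain at least $1-\varepsilon'$. A new unit harmonic vector has norm at most $\varepsilon'$ under the old $D$, so it is within $\varepsilon'$ of the old kernel. Hence each kernel projector moves by at most $\varepsilon'$.

The common factor $\sqrt{n'/n}\ge2$ in the weights restores gap $1$. Lemma 2 completes the proof. ∎

These distributions are still chosen adversarially. They concentrate near two antipodal points, the scales are close to the diameter, and the hole has very high dimension. The polynomial overhead of the reduction is also large. We claim no speedup for typical data.

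### C. Related works

The closest hardness results are [1, 6, 7], discussed above. A symmetry-resolved variant of harmonic overlap is shown to be $\mathsf{BQP}$-complete in [12]. For general unweighted graphs, $\mathsf{QMA}$-completeness of gapped homology follows from [6, 9]; Corollary 1 adds the geometric restriction. Kolbe and Mayr [13] give classical approximation algorithms for barcodes in low doubling dimension, and reductions from matrix rank.

Several of our tools have predecessors. The use of vertex weights and spectral sequences as perturbation theory is due to King and Kohler [3]. Rayudu [14] applied perturbative gadgets to independence complexes. Xin [7] obtains a gap above a kernel by combining a low-energy estimate with an exact dimension count, as we do in Lemma 1.

Moves (M1) and (M2) are spectral versions of the relation between subdivision and Alexander duality found by Csorba [15]. Skwarski [16] showed that planar graphs realize all independence complexes up to homotopy and iterated suspension. That result concerns homotopy types, while we also need to control gaps and harmonic representatives. Encoding a subdivided graph by the far pairs of a point set is familiar from hardness proofs for maximum clique in unit ball graphs in $\mathbb R^4$ [17].

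### D. Future work

It would be useful to reduce the exponents in Lemma 7, perhaps with the filling estimates of [6]. Another question is whether Corollary 2 holds for densities bounded above and below on the whole sphere. Finally, Theorem 2 treats only small $\tau$, and we do not know the largest constant scale ratio at which persistence remains $\mathsf{BQP}$-hard.

## V. Conclusion

Under gap and overlap promises, deciding whether a single high-dimensional hole of a point cloud on $S^2$ survives a change of scale is $\mathsf{BQP}$-complete. The quantum algorithm of [1] therefore has no polynomial-time classical counterpart on such data unless $\mathsf{BPP}=\mathsf{BQP}$. Low dimension does restrict the lifetimes for which this hardness can occur. For small $\tau$, it holds when $d\log(1/\tau)=\Omega(\log n)$, and a subexponential classical algorithm exists when $d\log(1/\tau)=o(\log n)$.

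## Appendix A: Construction of the Hamiltonian

Lemma 3 uses the fact that acceptance probabilities are dyadic, as in the perfect-completeness proof of Jordan et al. [18]. Related ideas are the counter of Jeffery and Witteveen [19] and the proofs that $\mathsf{QMA}$ has perfect completeness [9, 20]. We need the kernel to be one-dimensional, gapped and close to a known basis vector, so we give a direct construction.

*Proof of Lemma 3.* Our gate set is universal for $\mathsf{BQP}$ [21]. By amplification, there is a circuit $A$, run on the all-zero state, whose rejection probability $\rho$ is below $\kappa^2$ on YES inputs and at least $1/2$ on NO inputs. Let $a$ be its number of Hadamard gates. By adding canceling pairs, assume $a>2s$. Then $2^a\rho$ is an integer.

The witness register has basis $|i\rangle$, $0\le i<\kappa^22^a$. Let $\Sigma|i\rangle=|i-1\rangle$ for $i\ge1$, and let $\Sigma|0\rangle=0$. Define
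$$
\Gamma=\sum_i(\rho-i2^{-a})|i\rangle\langle i|-\kappa\Sigma .
$$

On NO inputs, all singular values of $\Gamma$ are at least $1/2-\kappa^2-\kappa\ge\kappa/2$.

On YES inputs, $\Gamma$ is triangular and has a zero diagonal entry at $i=2^a\rho$. It is therefore singular. Its diagonal part has norm at most $\kappa^2$. For $|\xi\rangle\perp|0\rangle$, this gives $\|\Gamma\xi\|\ge(\kappa-\kappa^2)\|\xi\|$. By the min–max principle, the kernel is a line and all other singular values are at least $\kappa/2$. A unit kernel vector satisfies $\kappa\|\Sigma\xi\|\le\kappa^2$, so the sine of its angle with $|0\rangle$ is at most $\kappa$.

It remains to build a verifier with $\|M\xi\|=\|\Gamma\xi\|/4$. On ancillas, prepare $A|0\rangle$, a uniform superposition of $y\in\{0,\dots,2^a-1\}$, a uniform superposition of $t\in\{0,1,2,3\}$, and a bit $b=0$. Apply the following reversible classical map, returning its work bits to zero.

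- If $t=0$, flip $b$ unless the output bit of $A$ indicates rejection.
- If $t=1$, flip $b$.
- If $t=2$, flip $b$ unless $y<i$.
- If $t=3$, flip $b$ unless both $y<\kappa2^a$ and $i\ne0$. Then decrement $i$ cyclically.

Apply the sign $-1$ for $t\in\{2,3\}$, by a NOT gate conjugated by Hadamard gates. Then undo the preparations.

Consider the block of this circuit in which all ancillas start and end at zero. The four values of $t$ contribute $\rho I$, $0$, $-\sum_ii2^{-a}|i\rangle\langle i|$ and $-\kappa\Sigma$, each with coefficient $1/4$. The block is thus $\Gamma/4$. Finally, set a fresh flag to $1$ exactly when all these ancillas are zero. ∎

The next proof combines Kitaev's clock [22], the layout of Oliveira and Terhal [23], and the idea of Ma and Natarajan [24] of using constraints in only the standard and Hadamard bases.

*Proof of Lemma 4.*

*Layout.* Using swaps, each made of three CNOT gates, arrange that every gate acts within three consecutive qubits of a line. Take a rectangular array with one more column than there are gates, and start the computation in the first column. All added qubits are ancillas.

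For each gate, sweep down the current column, applying an identity gate to every qubit and the actual gate when its rows are reached. Then sweep up, swapping each qubit into the next column. At the end, sweep down the last column with identity gates until the flag is reached.

Call the resulting gates $U_1,\dots,U_T$. Each qubit is touched at least once and $O(1)$ times, and consecutive gates are at distance $O(1)$. The last gate touches the flag. The norm $\|M\xi\|$ is unchanged.

*Removing Hadamard gates.* Let $Y_t$ be the product of the Hadamard gates among $U_1,\dots,U_t$, with $Y_0=I$. Put $\widetilde U_t=Y_tU_tY_{t-1}$. Then $\widetilde U_t\cdots\widetilde U_1=Y_tU_t\cdots U_1$.

Each $\widetilde U_t$ is the identity, or a NOT, CNOT or Toffoli gate conjugated by Hadamard gates. On the qubits of $U_t$, it therefore has an orthonormal eigenbasis of products of $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, with eigenvalues $\pm1$. Rejection now corresponds to a flag state $|\chi\rangle\in\{|1\rangle,|-\rangle\}$.

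*Constraints.* Place a clock qubit $o_t$ next to gate $t$. Let $H^{(0)}$ be the sum of the projectors onto the following vectors:

- $|0\rangle_{o_t}|1\rangle_{o_{t+1}}$, for $t<T$;
- $2^{-1/2}|1\rangle_{o_{t-1}}(\lambda|0\rangle-|1\rangle)_{o_t}|0\rangle_{o_{t+1}}|b\rangle$, for each vector $|b\rangle$ in the eigenbasis of $\widetilde U_t$, with eigenvalue $\lambda$, omitting $o_0$ and $o_{T+1}$;
- $|0\rangle_{o_t}|1\rangle_q$, for each ancilla $q$ first touched at time $t$;
- $|1\rangle_{o_T}|\chi\rangle_{\rm flag}$.

This is a lattice instance with all $\mu_q=1$.

*Kernel and gap.* The subspace with legal clock strings $|t\rangle=|1^t0^{T-t}\rangle$ is invariant, and $H^{(0)}\succeq I$ on its orthogonal complement. For $|\xi\rangle\in\ker M$, the history vector
$$
\sum_{t=0}^T|t\rangle\,\widetilde U_t\cdots\widetilde U_1|\xi\rangle|0\cdots0\rangle
$$
satisfies every constraint.

Conversely, let $\psi=\sum_t|t\rangle\psi_t$ have $\langle\psi|H^{(0)}|\psi\rangle=e^2$. Write $|\xi\rangle|0\cdots0\rangle$ for the part of $\psi_0$ with all ancillas zero. The ancilla constraints put $\psi_0$ within $e$ of this vector. The propagation constraints give $\sum_t\|\psi_t-\widetilde U_t\psi_{t-1}\|^2\le2e^2$. Hence each $\psi_t$ is within $3\sqrt T\,e$ of $\widetilde U_t\cdots\widetilde U_1|\xi\rangle|0\cdots0\rangle$.

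The flag constraint then gives $\|M\xi\|\le4\sqrt T\,e$. Taking $e=0$ shows that the kernel consists exactly of the history vectors above.

Under the hypothesis on singular values, $\xi$ is within $4\sqrt T\,e/g_0$ of $\ker M$. So $\psi$ is within $10Te/g_0$ of $\ker H^{(0)}$, and $\gamma(H^{(0)})\ge g_0^2/(100T^2)$.

*Concentrating at time zero.* Put $\mu=\lceil\sqrt T/\varepsilon\rceil$, and let $E=\mathrm{diag}(\mu,1)$ act on $o_1$. Define $H$ by replacing each constraint $|\phi\rangle$ with the normalization of $E^{-1}|\phi\rangle$. This is a lattice instance with $\mu_{o_1}=\mu$.

We have $\ker H=E\ker H^{(0)}$ and $H\succeq E^{-1}H^{(0)}E^{-1}$. Since $\|E\|=\mu$, it follows that $\gamma(H)\ge\gamma(H^{(0)})/\mu^2$. Finally, apply $E/\mu$ to the history vector of a unit $|\xi\rangle\in\ker M$. This keeps the time-zero term and divides all the others by $\mu$. The result lies in $\ker H$, within $\sqrt T/\mu\le\varepsilon$ of $|\xi\rangle|0\cdots0\rangle$. ∎

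## Appendix B: Simulation lemmas

*Proof of Lemma 1.* The numbers of heavy and light vertices define a double complex with differentials $Q_0$ and $Q_1$. Take cohomology with respect to $Q_0$ first. The first page of the spectral sequence is the range of $P$, with differential $Q_{\rm eff}$. By rigidity it occupies a single row, so all later differentials vanish. Thus $Q$ and $Q_{\rm eff}$ have cohomology of the same dimension at each level. The first claim follows from the Hodge decomposition.

Let $\Pi$ and $\Pi_{\rm eff}$ be the kernel projectors at level $k$. For a vector $x$ at that level, put $y=(I-P)x$. We have
$$
(I-P)Dx=D_0y+(I-P)D_1x,\qquad PDx=PD_1Px+PD_1y .
$$
Since $\|D_1\|\le B$, these identities give
$$
\Lambda\|y\|\le\|Dx\|+B\|x\|,\qquad g\|Px-\Pi_{\rm eff}x\|\le\|Dx\|+B\|y\| .
$$
Using $1+B/g\le2B/g$ and the bound on $\Lambda$, we obtain
$$
\|x-\Pi_{\rm eff}x\|\le\frac{\|Dx\|}g+\frac{2B}g\|y\|\le\frac{1+\varepsilon}g\|Dx\|+\varepsilon\|x\| . \tag{5}
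$$
So every unit vector in the range of $\Pi$ is within $\varepsilon$ of the range of $\Pi_{\rm eff}$. These ranges have the same dimension, and hence $\|\Pi-\Pi_{\rm eff}\|\le\varepsilon$.

If $\Pi x=0$, then $\|\Pi_{\rm eff}x\|\le\varepsilon\|x\|$. In that case (5) gives
$$
\|Dx\|\ge\frac{1-2\varepsilon}{1+\varepsilon}\,g\|x\|\ge\frac g2\|x\| ,
$$
which is the claimed gap. ∎

*Proof of Lemma 2.* Order the new vertices cluster by cluster. Let $b_v^\dagger=w_v^{-1}\sum_ic_{v,i}^\dagger$ create the uniform mode of cluster $v$. The unweighted differential is the compression of $\sum_vw_vb_v^\dagger$ to the independent sets. Independence depends only on which clusters are nonempty.

Let $P_v$ project onto the states with no particle in any mode of cluster $v$ orthogonal to the uniform mode. The $P_v$ commute with each other, with the independence constraint, and with $Q$ and $Q^\dagger$. Their common range has the orthonormal basis $\prod_{v\in S}b_v^\dagger|\emptyset\rangle$, $S\in\mathrm{Ind}(G)$. On it, $Q$ acts as the weighted differential.

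Every other joint eigenspace lies in $\ker P_v$ for some $v$. There, cluster $v$ is nonempty whether or not its uniform mode is occupied. So $b_v$ and $b_v^\dagger$ preserve the independence constraint, and $Qb_v+b_vQ=w_vI$. For $x$ in this subspace, the Cauchy–Schwarz inequality and $\|b_vx\|^2+\|b_v^\dagger x\|^2=\|x\|^2$ give
$$
w_v\|x\|^2=\langle Q^\dagger x,b_vx\rangle+\langle b_v^\dagger x,Qx\rangle\le\|Dx\|\,\|x\| .
$$
Thus $\Delta\succeq w_v^2I\succeq I$ on this subspace. ∎
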